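# Split cuts after lifting: a short proof of a theorem of Bodur, Dash and Günlük

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a polyhedral relaxation of a 0-1 mixed-integer set. Bodur, Dash and Günlük proved that the 0-1 split closure of the Lovász-Schrijver extended formulation of $P$ is contained in the Lovász-Schrijver lifting of the 0-1 split closure of $P$. In this paper, we give a short proof of their theorem that uses no linear programming duality and allows unbounded continuous variables. The proof rests on linear-fractional maps that send the extended formulation into $P$ and do not change a binary variable whose value is 0 or 1. We then recover their result that the associated operator reaches the integer hull in $\lceil k/2\rceil$ steps when there are $k$ binary variables. We also show that this operator is at least as strong as two rounds of the Lovász-Schrijver operator (without semidefiniteness).

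*Keywords:* Integer programming, lift-and-project, split cuts, extended formulations

## 1 Introduction

Consider a 0-1 mixed-integer set $P^{IP}=P\cap(\{0,1\}^{n_1}\times\mathbb R^{n_2})$, where $P$ is a polyhedron. The lift-and-project methods of Sherali and Adams [12], Lovász and Schrijver [10], and Balas, Ceria and Cornuéjols [2] tighten $P$ with the help of variables that stand for products of the original ones. In the Lovász-Schrijver method, one builds an extended formulation $\hat M(P)$, strengthens it to a set $M(P)$, and projects to obtain a relaxation $N(P)$. Bodur, Dash and Günlük [3] proposed to strengthen $\hat M(P)$ with all of its 0-1 split cuts instead. Writing $\mathcal S$ for the 0-1 split closure, their main result [3, Theorem 3.3] is the inclusion

$$\mathcal S(\hat M(P))\subseteq M(\mathcal S(P)).$$

It implies that their operator $\tilde N(P)=\operatorname{proj}_x\mathcal S(\hat M(P))$ reaches $\operatorname{conv}(P^{IP})$ in $\lceil n_1/2\rceil$ steps.

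The proof in [3], the only earlier one we know, works with inequalities. It first passes to a description of $\mathcal S(P)$ in which every inequality comes from a single split. Farkas' lemma then turns each such cut into two inequalities valid for $P$. These are multiplied out into four lifted inequalities, which are checked on the appropriate sides of the split. In this paper we replace all of these steps by one map from $\hat M(P)$ to $P$. The map preserves convex hulls and both sides of every split, so it sends one split closure into the other. Clearing its denominator gives the theorem.

The ingredients are familiar. Our map is a perturbation of the usual operation of conditioning a lifted point on a binary variable. The fact that conditioning stays inside any face of the cube containing the original point is the key step in Goemans and Tunçel [8, Lemma 3.2]. See also Cook and Dash [5] and, for general convex sets with continuous variables, Cornuéjols and Patil [6, Section 3.3]. These works use it to show that Lovász-Schrijver operators commute with taking faces. The same fact appears in [3] through the McCormick inequalities [11]. It is also standard that linear-fractional maps preserve convexity [4, Section 2.3.3]. Our contribution is to combine these facts so that no cut has to be examined, and so that recession directions and empty sides of a split need no separate treatment.

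By a second short argument we show that $\tilde N(P)\subseteq N^2(P)$ for every $P$, an inclusion obtained in [3] for the fractional stable set polytope. Related ideas occur in the semidefinite setting for pure 0-1 sets. Gijswijt [7, Section 6.2] applies 0-1 disjunctions to the diagonal entries of lifted matrices. Gvozdenović, Laurent and Vallentin [9, Proposition 2.5] use a decomposition of the lifted matrix to certify membership in the next Lovász-Schrijver iterate, as we do.

Section 2 contains the definitions. The complete proof of the main theorem is in Section 3.1. We derive the bound on the number of steps in Section 3.2 and compare $\tilde N$ with $N^2$ in Section 3.3.

## 2 Preliminaries

Let $n=n_1+n_2$ with $n_1\ge1$, and let $I=\{1,\dots,n_1\}$. Throughout,

$$P=\{x\in\mathbb R^n: Ax\le b\},$$

where the system includes the bounds $0\le x_i\le 1$ for $i\in I$. The same convention applies to every polyhedron that we lift. We allow $P$ to be empty or unbounded, and we make no sign assumption on the continuous variables.

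### 2.1 0-1 split closures

For $t\in I$, let $S_t$ be the set of points with $0<x_t<1$. We use this notation both in the space of $x$ and in the extended space of $(x,y)$. If $X$ is a convex set in either space that satisfies the bounds, then $X\setminus S_t$ consists of the points of $X$ with $x_t\in\{0,1\}$. The *0-1 split closure* of $X$ is

$$\mathcal S(X)=\bigcap_{t\in I}\operatorname{conv}(X\setminus S_t).$$

The operator $\mathcal S$ preserves inclusions, and $\mathcal S(X)\subseteq X$. It is well known that $\mathcal S(X)$ is a polyhedron when $X$ is [1, 2], so the operators below can be composed. Superscripts on operators denote iteration.

### 2.2 The lift-and-project operators

Let $y$ be an $n_1\times n$ matrix of variables, where $y_{ij}$ stands for $x_ix_j$, and write $y_i\in\mathbb R^n$ for its $i$th row. By a *pair* $(\lambda,z)$ we mean one of the $2n_1$ affine functions of $(x,y)$ given by

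$$(\lambda,z)=(x_i,\;y_i)\qquad\text{or}\qquad(\lambda,z)=(1-x_i,\;x-y_i),\qquad i\in I.$$

Multiplying $Ax\le b$ by $x_i$ or $1-x_i$ and linearizing gives

$$Az\le\lambda b\qquad\text{for every pair }(\lambda,z).\tag{1}$$

The set $\hat M(P)$ consists of the points $(x,y)$ that satisfy (1) and $y_{ij}=y_{ji}$ for $i,j\in I$. This is the system (3a)-(3c) of [3]. Finally,

$$M(P)=\{(x,y)\in\hat M(P): y_{ii}=x_i\ \text{ for all } i\in I\},$$

$$N(P)=\operatorname{proj}_x M(P),\qquad \tilde N(P)=\operatorname{proj}_x\mathcal S(\hat M(P)).$$

## 3 The split closure of the extended formulation

### 3.1 Proving the main inclusion

We begin by recording what (1) says about the bounds.

**Lemma 3.1.** *Let $(x,y)\in\hat M(P)$ and let $(\lambda,z)$ be a pair. Then $x\in P$ and $\lambda\ge0$. If $x_t\in\{0,1\}$ for some $t\in I$, then $z_t=\lambda x_t$.*

*Proof.* Adding (1) for the two pairs with index $i$ gives $Ax\le b$, so $x\in P$ and $\lambda\ge 0$. The rows of (1) that come from $0\le x_t\le1$ are

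$$0\le y_{it}\le x_i,\qquad 0\le x_t-y_{it}\le 1-x_i.\tag{2}$$

They force $y_{it}=0$ if $x_t=0$, and $y_{it}=x_i$ if $x_t=1$. In both cases $y_{it}=x_ix_t$ and $x_t-y_{it}=(1-x_i)x_t$. $\square$

We can now prove the theorem of Bodur, Dash and Günlük.

**Theorem 3.2** ([3, Theorem 3.3])**.** $\mathcal S(\hat M(P))\subseteq M(\mathcal S(P))$.

*Proof.* Let $Q=\hat M(P)$. Fix a pair $(\lambda,z)$ and $\varepsilon>0$, and define on $Q$ the map

$$\pi(x,y)=\frac{z+\varepsilon x}{\lambda+\varepsilon}.$$

It takes values in $P$, because $Az\le\lambda b$ and $Ax\le b$. If $x_t\in\{0,1\}$, then the $t$th coordinate of $\pi(x,y)$ equals $x_t$ by Lemma 3.1. Thus $\pi$ maps $Q\setminus S_t$ into $P\setminus S_t$ for every $t\in I$. It also maps convex combinations to convex combinations: for points $q^k\in Q$ with weights $\alpha_k$,

$$\pi\Big(\sum_k\alpha_kq^k\Big)=\sum_k\beta_k\,\pi(q^k),\qquad\text{where }\ \beta_k=\frac{\alpha_k(\lambda(q^k)+\varepsilon)}{\sum_l\alpha_l(\lambda(q^l)+\varepsilon)}.$$

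Therefore $\pi$ maps $\mathcal S(Q)$ into $\mathcal S(P)$.

Let $Cx\le d$ be any description of $\mathcal S(P)$. We have shown that every point of $\mathcal S(Q)$ satisfies $C(z+\varepsilon x)\le(\lambda+\varepsilon)d$. Letting $\varepsilon\to0$ gives $Cz\le\lambda d$, which is (1) for $\mathcal S(P)$. The equations $y_{ij}=y_{ji}$ already hold on $Q$. By Lemma 3.1, $y_{tt}=x_t^2=x_t$ on $Q\setminus S_t$, so the linear equation $y_{tt}=x_t$ holds on $\mathcal S(Q)$. $\square$

The only purpose of $\varepsilon$ is to cover the points with $\lambda=0$. At such a point $z$ is a recession direction of $P$, and it need not vanish.

**Remark 3.3.** Since $\pi$ maps $\hat M(P)$ into $P$, the same limit shows that $Cz\le\lambda d$ holds on $\hat M(P)$ whenever $Cx\le d$ is valid for $P$. Hence $\hat M$, $M$, $N$ and $\tilde N$ preserve inclusions and do not depend on the description of $P$. The proof above does not need this fact.

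Projecting both sides of Theorem 3.2 onto the $x$ variables gives the following.

**Corollary 3.4** ([3, Corollary 3.4])**.** $\tilde N(P)\subseteq N(\mathcal S(P))$.

### 3.2 Bounding the number of steps

As in [3], the bound on the number of steps follows from Corollary 3.4 and two classical facts. The first is due to Lovász and Schrijver [10] and the second to Balas (see [2]). We include their proofs for completeness.

**Lemma 3.5.** *(a) $N(P)\subseteq\mathcal S(P)$. (b) $\mathcal S^{n_1}(P)\subseteq\operatorname{conv}(P^{IP})$.*

*Proof.* (a) Let $(x,y)\in M(P)$ and $t\in I$. If $x_t\in\{0,1\}$, then $x\in P\setminus S_t$. Otherwise, $x$ is a convex combination of $y_t/x_t$ and $(x-y_t)/(1-x_t)$. These points lie in $P$ by (1), and their $t$th coordinates are 1 and 0 because $y_{tt}=x_t$.

(b) Let $P_k$ be the set of points of $P$ whose first $k$ coordinates are binary, so that $P_0=P$. Suppose that $\mathcal S^k(P)\subseteq\operatorname{conv}(P_k)$ for some $k<n_1$. Because $0\le x_{k+1}\le1$ on $P$, a convex combination with positive weights has $x_{k+1}\in\{0,1\}$ only if all of its terms do. Hence

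$$\mathcal S^{k+1}(P)\subseteq\operatorname{conv}\big(\operatorname{conv}(P_k)\setminus S_{k+1}\big)\subseteq\operatorname{conv}(P_{k+1}).$$

The claim follows by induction, as $P_{n_1}=P^{IP}$. $\square$

**Corollary 3.6** ([3, Corollary 3.5])**.** $\tilde N^{\lceil n_1/2\rceil}(P)=\operatorname{conv}(P^{IP})$.

*Proof.* Corollary 3.4 and Lemma 3.5(a) give $\tilde N(P)\subseteq\mathcal S^2(P)$ for every $P$. Thus $\tilde N^k(P)\subseteq\mathcal S^{2k}(P)$, which lies in $\operatorname{conv}(P^{IP})$ once $2k\ge n_1$.

Conversely, let $x\in P^{IP}$ and set $y_i=x_ix$ for $i\in I$. Then $(x,y)\in\hat M(P)\setminus S_t$ for all $t\in I$, so $x\in\tilde N(P)$. By induction, every iterate of $\tilde N$ contains $P^{IP}$, and every iterate is convex. $\square$

### 3.3 Comparing $\tilde N$ to two Lovász-Schrijver rounds

By Lemma 3.5(a) and Remark 3.3, we have $N^2(P)\subseteq N(\mathcal S(P))$. We next show that Corollary 3.4 remains true with the first of these sets on the right-hand side.

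**Theorem 3.7.** *$\tilde N(P)\subseteq N^2(P)$. If $P$ is bounded, then also $\mathcal S(\hat M(P))\subseteq M(N(P))$.*

*Proof.* Let $(x,y)\in\mathcal S(\hat M(P))$. We construct a matrix $w$, one row at a time, such that $(x,w)\in M(N(P))$. Fix $t\in I$ and write $(x,y)$ as a convex combination

$$(x,y)=\sum_k\alpha_k(x^k,y^k),\qquad \alpha_k>0,\quad (x^k,y^k)\in\hat M(P)\setminus S_t.$$

For each $i\in I$, we have $y^k_{ii}\le x^k_i$ by (2), while $y_{ii}=x_i$ by Theorem 3.2. So $y^k_{ii}=x^k_i$ for all $i$ and $k$, and therefore $x^k\in N(P)$. Define

$$w_t=\sum_k\alpha_k\,x^k_t\,x^k.$$

Let $Cx\le d$ describe $N(P)$. Summing the systems $Cx^k\le d$, first with weights $\alpha_kx^k_t$ and then with weights $\alpha_k(1-x^k_t)$, gives

$$Cw_t\le x_td,\qquad C(x-w_t)\le(1-x_t)d.$$

Moreover, Lemma 3.1 gives $w_{ti}=\sum_k\alpha_ky^k_{it}=y_{it}$ for $i\in I$. After doing this for every $t\in I$, we obtain a matrix $w$ whose $I\times I$ block is symmetric and has $w_{ii}=x_i$. Hence $(x,w)\in M(N(P))$ and $x\in N^2(P)$.

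Now suppose that $P$ is bounded. As $P$ contains $x$, the system $Az\le0$ has only the solution $z=0$. By (1), $y^k_t=0$ when $x^k_t=0$, and $y^k_t=x^k$ when $x^k_t=1$. Thus $y^k_t=x^k_tx^k$ for all $k$, and $w=y$. $\square$

## 4 Concluding remarks

The proof of Theorem 3.2 applies without change to several rounds of split cuts. It shows that if $\pi$ maps a convex set $X\subseteq\hat M(P)$ into a convex set $R\subseteq P$, then it maps $\mathcal S(X)$ into $\mathcal S(R)$. By induction, $\pi$ maps $\mathcal S^k(\hat M(P))$ into $\mathcal S^k(P)$, and letting $\varepsilon\to0$ as before gives

$$\mathcal S^k(\hat M(P))\subseteq M(\mathcal S^k(P))\qquad\text{for all }k\ge1.$$

Bodur, Dash and Günlük also prove that $\tilde N(P)$ contains the level-2 Sherali-Adams relaxation $SA^2(P)$ [3, Theorem 3.10]. Together with Theorem 3.7, this shows that the chain

$$SA^2(P)\subseteq\tilde N(P)\subseteq N^2(P),$$

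which they study for the stable set problem, holds for polyhedral relaxations of arbitrary 0-1 mixed-integer sets.
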